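# ACTIVE SET IDENTIFICATION VERSUS EVALUATION COMPLEXITY ON POLYTOPES: A SHARP THRESHOLD, WITH OR WITHOUT DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite identification of active constraints is normally proved under strict complementarity or an error bound, while evaluation complexity bounds need neither. We determine when one method can have both properties. Let the feasible region be a polytope with interior in $\mathbb R^n$, and let the objective be of class $C^r$, $r\ge2$, and possibly nonconvex. Let $p\ge r/(r-1)$, and let the integer $c\le n-1$ bound the nullity of the reduced Hessian at the Karush–Kuhn–Tucker points on the boundary. If $c\le p(r-1)$, a deterministic method that uses only feasible function values reduces the projected gradient to $\varepsilon$ in $O(\varepsilon^{-p})$ evaluations, and its iterates eventually have exactly the active set of their limit points. If $c>p(r-1)$, then for every method, even a randomized one with access to all derivatives, there is such a problem with a single Karush–Kuhn–Tucker point on which the method almost surely misses that rate or changes its active set infinitely often. In particular, for $n\ge4$ the best complexity exponent compatible with identification on all $C^2$ problems is $n-1$. Only evaluations are counted, and the constants depend on the polytope.

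**Key words.** active sets, linear constraints, degeneracy, zigzagging, evaluation complexity, derivative-free methods, generating set search.

**AMS subject classifications.** 90C56, 90C30, 90C60, 65K05

## 1. Introduction.

We study what it costs to identify the active constraints of the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&Ax\le b,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is at least twice continuously differentiable and the feasible region is bounded and has interior.

Lewis and Torczon [18, Section 3] ask two things of an algorithm for (1.1), under the weakest assumptions possible. It should eventually know the constraints active at the Karush–Kuhn–Tucker (KKT) point it approaches, or at least those with nonzero multipliers. Its iterates should also reach the face containing that point in finitely many steps. They show that generating set search (GSS), which uses no derivatives, does as well in these respects as gradient projection [6, 4, 5]. It finds the constraints with positive multipliers, and under strict complementarity it finds the whole active set.

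Other work on identification also relies on a regularity condition. The derivative-free results in [2, 17] concern strictly complementary constraints. Degenerate problems have been treated by means of error bounds, second-order conditions, or a Kurdyka–Łojasiewicz exponent [11, 20, 13, 10, 22].

Complexity bounds need nothing of this kind. Direct search finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ evaluations [12]. For unconstrained problems with bounded $r$th derivatives, the best dimension-free exponent is $r/(r-1)$ [1, 7]. One may therefore hope that a good enough rule for adding and dropping constraints would remove the regularity conditions and keep these bounds.

We determine exactly when this is so. Let $f$ be of class $C^r$, and suppose we want a bound $O(\varepsilon^{-p})$ with $p\ge r/(r-1)$. Allow the reduced Hessian to have a null space of dimension up to $c\le n-1$ at KKT points on the boundary. Theorem 3.1 says that the bound is compatible with identification on all such problems if and only if

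$$c\le p(r-1).\tag{1.2}$$

When (1.2) holds, function values at feasible points suffice. We need no strict complementarity, linear independence, or error bound, and the KKT points need not be isolated. When (1.2) fails, no method with this complexity can even guarantee that its active set stops changing. This remains true for randomized methods that see all derivatives, and for problems with a single KKT point. Thus the finding of [18], that identification does not depend on access to derivatives, extends to the limit of what any method can do.

Theorem 5.5 shows that the obstacle persists if the estimate of the active set is kept separate from the iterates. An estimate that is eventually right on the degenerate problems must be slow on some nondegenerate ones.

We know of no earlier lower bound of this type. The impossibility results in [9] concern noisy data, whereas our evaluations are exact. The closest analogue we know is the conflict in statistics between consistent model selection and optimal rates of estimation [23]. Our proofs borrow several ideas. Hiding a solution at the end of a path goes back to [14, 21] (see also [3]), and the argument that each query uncovers only one link is of the kind used in [7]. Our search of a face is related to subdivision methods for global optimization [16, 19].

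Section 3 states the main theorem, Section 4 proves its positive half, and Section 5 proves the lower bounds.

## 2. Notation.

Let $\Omega=\{x\mid Ax\le b\}$, and let $a_i^T\neq0$ be the rows of $A$. For $x\in\Omega$ we write $\mathcal A(x)=\{i\mid a_i^Tx=b_i\}$, and $N(x)$ and $T(x)$ for the normal and tangent cones. The projection of $v$ onto a closed convex set $S$ is $[v]_S$, and $B(x,\rho)$ is a closed Euclidean ball. We write $\|f\|_r$ for the largest norm on $\Omega$ of a derivative of $f$ of order $0,\dots,r$.

We use two measures of stationarity:

$$\pi(x)=\|[-\nabla f(x)]_{T(x)}\|=\operatorname{dist}(-\nabla f(x),N(x)),\qquad \chi(x)=\|x-[x-\nabla f(x)]_\Omega\|.$$

Both vanish exactly at the KKT points, and $\chi$ is continuous. The step $d=[x-\nabla f(x)]_\Omega-x$ satisfies $\|d\|^2\le-\nabla f(x)^Td\le\pi(x)\|d\|$, so $\chi\le\pi$.

Faces are nonempty, and a face is *proper* if it is not $\Omega$. On the relative interior $\operatorname{ri}F$ of a face, $\mathcal A(x)$ is constant and $N(x)$ is a fixed cone $N_F$. For $x\in F$ put

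$$\pi_F(x)=\operatorname{dist}(-\nabla f(x),N_F),\qquad Z_F=\{x\in F\mid\pi_F(x)=0\}.$$

The function $\pi_F$ is continuous. Since $N_F\subseteq N(x)$ on $F$,

$$\pi\le\pi_F\ \text{ on }F,\qquad \pi=\pi_F\ \text{ on }\operatorname{ri}F.\tag{2.1}$$

The *reduced Hessian* at $x$ is the restriction of the form $\nabla^2f(x)$ to $\{d\mid a_i^Td=0,\ i\in\mathcal A(x)\}$. The dimension of its null space is the *nullity* $\nu(x)$. It is at most $n-1$ on the boundary of $\Omega$, and it is zero wherever the second-order sufficient condition holds.

At its $k$th step a *method* queries $f$ at one point and then names an iterate $x_k\in\Omega$. Thus $k$ counts evaluations. Its choices are measurable functions of the answers received and of a random seed. In the lower bounds a query may be infeasible, and it returns the value of $f$ and every derivative that exists at that point. In the upper bounds there is no seed, queries are feasible, and only the value is returned.

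A run *identifies the active set* if every limit point of $\{x_k\}$ is a KKT point and there is $k_0$ such that $\mathcal A(x_k)=\mathcal A(x_\star)$ for all $k\ge k_0$ and all limit points $x_\star$. A run *zigzags* if $\mathcal A(x_{k+1})\ne\mathcal A(x_k)$ infinitely often. It has *order $p$* if

$$\min_{i\le k}\pi(x_i)=O(k^{-1/p}).$$

The constant here may depend on the problem and the seed. This weak definition strengthens the lower bounds.

## 3. The threshold for active set identification.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^n$ be any polytope with interior. Let $r\ge2$ and $0\le c\le n-1$ be integers, and let $p\ge r/(r-1)$.*

1. *Suppose $c\le p(r-1)$. There is a deterministic method, using only values of $f$ at feasible points, such that for every $f\in C^r$,*
$$\pi(x_k)\le Kk^{-1/p}\quad\text{for all }k\ge1,$$
*where $K$ depends only on $\Omega$, $r$, $p$, and a bound on $\|f\|_r$. If every KKT point on the boundary of $\Omega$ has nullity at most $c$, the method identifies the active set.*

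2. *Suppose $c>p(r-1)$. For every method there is $f\in C^r$ with exactly one KKT point, of nullity at most $c$, such that almost surely the run zigzags or does not have order $p$.*

The choice $c=n-1$ places no restriction on the KKT points, and gives the following.

**Corollary 3.2.** *Let $\Omega\subset\mathbb R^n$ be a polytope with interior.*

1. *If $n\ge4$, the least $p$ for which some method has order $p$ and identifies the active set for every $f\in C^2$ is $n-1$.*
2. *For an integer $r\ge2$, some method has order $2$ and identifies the active set for every $f\in C^r$ if and only if $r\ge(n+1)/2$.*

At the smallest exponent allowed, $p=r/(r-1)$, the threshold is $c\le r$. For $C^2$ problems, for example, the usual bound $O(\varepsilon^{-2})$ is compatible with identification when the reduced Hessian has two null directions, but not when it has three.

## 4. Identification below the threshold.

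We first show how to add identification to any method with a given complexity bound. We then apply this to GSS and to a method of higher order.

### 4.1. Interpolating at feasible points.

Since $\Omega$ has interior, we can fix points $\xi_1,\dots,\xi_s\in\Omega$ at which interpolation by polynomials of degree at most $r$ is uniquely solvable. For $x\in\Omega$ and $0<\rho\le1$, let $q_{x,\rho}$ be the polynomial of degree at most $r$ that agrees with $f$ at the feasible points $x+\rho(\xi_i-x)$. The next estimate is of a standard kind [8].

**Lemma 4.1.** *Let $2\le l\le r$ and $f\in C^l$. There is a nondecreasing function $\omega_l$, with $\omega_l(\rho)\to0$ as $\rho\to0$ and $\omega_l(1)\le C\|f\|_l$, such that*

$$|q_{x,\rho}(z)-f(z)|\le\omega_l(\rho)\rho^l,\qquad \|\nabla q_{x,\rho}(z)-\nabla f(z)\|\le\omega_l(\rho)\rho^{l-1}$$

*whenever $x,z\in\Omega$ and $\|z-x\|\le\sqrt n\,\rho$. The constant $C$ does not depend on $f$.*

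*Proof.* Let $P$ be the Taylor polynomial of degree $l$ at $x$. Let $D=\max\{\sqrt n,\operatorname{diam}\Omega\}$, and let $\omega$ be the modulus of continuity of the $l$th derivative of $f$ on $\Omega$. On $\Omega\cap B(x,D\rho)$ we have

$$|f-P|\le\omega(D\rho)(D\rho)^l,\qquad \|\nabla f-\nabla P\|\le\omega(D\rho)(D\rho)^{l-1}.$$

If $\ell_1,\dots,\ell_s$ are the Lagrange polynomials of the points $\xi_i$, then

$$q_{x,\rho}(z)-P(z)=\sum_i(f-P)\big(x+\rho(\xi_i-x)\big)\ \ell_i\big(x+(z-x)/\rho\big).$$

The argument of $\ell_i$ stays in a fixed bounded set, and differentiation in $z$ costs a factor $1/\rho$. So we may take $\omega_l(\rho)$ to be a constant multiple of $\omega(D\rho)$. ∎

### 4.2. Searching a face.

Fix a face $F$. A *cell* $Q$ of side $\rho_Q\in\{1,\frac12,\frac14,\dots\}$ is a nonempty intersection of $F$ with a closed dyadic cube of that side. Cells coming from different cubes are regarded as different. The children of a cell are the cells obtained by halving its cube in every coordinate.

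For each cell choose $x_Q\in Q$, and let $y_Q$ attain the minimum in the *score*

$$\sigma(Q)=\rho_Q^{1-r}\min_{y\in Q}\operatorname{dist}\big(-\nabla q_{x_Q,\rho_Q}(y),N_F\big).$$

The *face search* starts with a list of all cells of side 1. Each step removes a cell of least score from the list and inserts its children, at a cost of at most $2^ns$ evaluations. The listed cells always cover $F$. The *candidate* after $k$ steps is $y_Q$, where $Q$ is a cell of least side among the $k$ removed.

For $f\in C^r$, Lemma 4.1 gives

$$\pi_F(y_Q)\le\big(\sigma(Q)+\omega_r(\rho_Q)\big)\rho_Q^{r-1},\tag{4.1}$$

$$\sigma(Q)\le\omega_r(\rho_Q)\quad\text{if }Q\cap Z_F\ne\emptyset.\tag{4.2}$$

The nullity limits the number of cells that can look promising.

**Lemma 4.2.** *Let $f\in C^2$ and let $c\ge1$ be real. Suppose $Z_F\subset\operatorname{ri}F$ and $\nu\le c$ on $Z_F$. For each $a\ge0$ there is $K$ such that, for every $\rho$, at most $K\rho^{-c}$ cells of side $\rho$ meet $E_\rho=\{x\in F\mid\pi_F(x)\le a\rho\}$.*

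*Proof.* Let $L$ be the subspace parallel to $F$, and put $g(x)=[\nabla f(x)]_L$. Since $N_F\perp L$, we have $\|g\|\le\pi_F$ on $F$.

Fix $z\in Z_F$. Let $H:L\to L$ be the reduced Hessian at $z$, let $U$ be its kernel, and let $V=L\cap U^\perp$. Choose $\lambda>0$ with $\|Hv\|\ge2\lambda\|v\|$ on $V$. For $x,x'$ in a small neighborhood of $z$ in $F$,

$$\|g(x)-g(x')-H(x-x')\|\le\lambda\|x-x'\|.$$

Suppose also that $x,x'\in E_\rho$, and write $x-x'=u+v$ with $u\in U$ and $v\in V$. Then $2\lambda\|v\|\le2a\rho+\lambda(\|u\|+\|v\|)$, so

$$\|v\|\le\|u\|+2a\rho/\lambda.$$

Divide the projection of the neighborhood onto $U$ into $O(\rho^{-c})$ pieces of diameter at most $\rho$. The points of $E_\rho$ in the neighborhood that project into one piece form a set of diameter $O(\rho)$. Such a set meets $O(1)$ cells of side $\rho$.

Finitely many of these neighborhoods cover the compact set $Z_F$. Outside them $\pi_F$ has a positive lower bound, so they contain $E_\rho$ for all small $\rho$. The finitely many remaining values of $\rho$ are handled by enlarging $K$. ∎

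**Proposition 4.3.** *Under the hypotheses of Lemma 4.2, suppose $f\in C^r$ and $Z_F\ne\emptyset$. Then the value of $\pi_F$ at the candidate after $k$ steps is $o(k^{-(r-1)/c})$.*

*Proof.* Some listed cell always meets $Z_F$, so by (4.2) every removed cell has score at most $\omega_r(1)$. By (4.1),

$$\pi_F(y_Q)\le2\omega_r(1)\rho_Q\quad\text{for every removed }Q.\tag{4.3}$$

We claim that the scores of the removed cells tend to zero. These cells form an infinite, finitely branching forest with finitely many roots. By König's lemma there is an infinite chain of removed cells, each a child of the one before, starting from a cell of side 1. By (4.3), their common point lies in $Z_F$. At every step the first member of the chain that has not yet been removed is on the list, and its side tends to zero. The claim follows from (4.2).

Let $\rho$ be the least side among the first $k$ removed cells. Applying Lemma 4.2 to (4.3) and summing over the sides $1,\frac12,\dots,\rho$ gives $k\le2K\rho^{-c}$. Hence $\rho=O(k^{-1/c})$. The step at which the candidate's cell was removed therefore tends to infinity, so its score tends to zero. Now (4.1) bounds $\pi_F$ at the candidate by $o(\rho^{r-1})$. ∎

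### 4.3. The algorithm.

A *base method of order $p$* is a deterministic procedure that, given $\varepsilon\in(0,1]$, uses at most $K\varepsilon^{-p}$ feasible function values and returns $\hat x\in\Omega$ with $\pi(\hat x)\le K\varepsilon$. The constant $K$ need not be known.

> **Algorithm 4.1.**
>
> **Step 0. Initialization.** List the proper faces of $\Omega$ in order of nondecreasing dimension. Take any feasible point as the current iterate. Set $j=1$.
>
> **Step 1. Call the base method.** Let $\varepsilon_j=2^{-j}$. Obtain $\hat x$ from the base method with $\varepsilon=\varepsilon_j$.
>
> **Step 2. Search the faces.** For each proper face $F$, continue its face search until it has made $\lceil\varepsilon_j^{-p}\rceil$ steps in all. Let $y_F$ be its candidate. Accept $F$ if
> $$\operatorname{dist}\big(-\nabla q_{y_F,\varepsilon_j}(y_F),N_F\big)\le\varepsilon_j.\tag{4.4}$$
>
> **Step 3. Choose the iterate.** If some face is accepted, make $y_F$ the current iterate, where $F$ is the first accepted face. Otherwise make $\hat x$ the current iterate.
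>
> **Step 4. Advance.** Increase $j$ by one and return to Step 1.

As in Section 2, $x_k$ is the iterate that is current after $k$ evaluations.

**Theorem 4.4.** *Let $p\ge1$ and $f\in C^2$, and suppose the base method has order $p$ with constant $K$.*

1. *We have $\pi(x_k)\le K'k^{-1/p}$ for all $k$, where $K'$ depends only on $\Omega$, $r$, $p$, $K$, and a bound on $\|f\|_2$.*
2. *If $f\in C^r$ and every KKT point on the boundary has nullity at most $p(r-1)$, then Algorithm 4.1 identifies the active set.*

*Proof.* By Lemma 4.1, the left side of (4.4) differs from $\pi_F(y_F)$ by at most $\omega_2(\varepsilon_j)\varepsilon_j$. By (2.1), the point chosen at stage $j$ therefore has $\pi\le K_1\varepsilon_j$. The same holds for the initial point if we put $\varepsilon_0=1$. The first $j+1$ stages use at most $K_2\varepsilon_j^{-p}$ evaluations. So if $x_k$ was chosen at stage $j$, then $\varepsilon_j\le(K_2/k)^{1/p}$. The constants $K_1$ and $K_2$ depend only on the stated quantities, which gives Part 1. Since $\chi\le\pi$ and $\chi$ is continuous, every limit point is a KKT point.

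For Part 2, note that a face with $Z_F=\emptyset$ has $\min_F\pi_F>0$. It is therefore rejected at all late stages. If this is true of every proper face, then by (2.1) there is no KKT point on the boundary. All limit points, and hence all late iterates, are then interior, and we are done.

Otherwise let $F$ be the first listed face with $Z_F\ne\emptyset$. A point of $Z_F$ on the relative boundary of $F$ would be a KKT point in $\operatorname{ri}F'$ for a face $F'$ of smaller dimension. It would then belong to $Z_{F'}$, which is empty. Hence $Z_F\subset\operatorname{ri}F$.

Proposition 4.3 with $c=p(r-1)$ now gives $\pi_F(y_F)=o(\varepsilon_j)$. The left side of (4.4) is then also $o(\varepsilon_j)$, so at all late stages $F$ is the first accepted face. The late iterates thus lie in $F$, and their limit points lie in $Z_F\subset\operatorname{ri}F$. The relative boundary of $F$ is compact and contains no limit point, so the late iterates lie in $\operatorname{ri}F$ as well. ∎

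### 4.4. Two base methods.

The first is GSS followed by the projection introduced in [18]. Let $I(x,\Delta)$ index the constraints whose hyperplanes lie within distance $\Delta$ of $x$, and let

$$T(x,\Delta)=\{d\mid a_i^Td\le0,\ i\in I(x,\Delta)\}.$$

Fix a finite set of unit generators for each such cone. With $\Delta=\varepsilon$, move from $x$ to the feasible point $x+\Delta d$ as long as some generator $d$ lowers $f$ by more than $\max\{1,|f(x)|\}\Delta^2$. When none does, [18, Theorem 4.2] gives

$$\|[-\nabla f(x)]_{T(x,\Delta)}\|\le\kappa_{\min}^{-1}\big(M+\max\{1,|f(x)|\}\big)\Delta.\tag{4.5}$$

Here $M$ is a Lipschitz constant of $\nabla f$ on $\Omega$, and $\kappa_{\min}>0$ depends only on the generators. Return the projection $\hat x$ of $x$ onto $\{z\in\Omega\mid a_i^Tz=b_i,\ i\in I(x,\Delta)\}$, or $x$ itself if this set is empty.

**Proposition 4.5.** *For $f\in C^2$ this is a base method of order $2$, with a constant that depends on $f$ only through a bound on $\|f\|_2$.*

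*Proof.* There are at most $2\|f\|_2\Delta^{-2}$ moves, and each poll uses a bounded number of evaluations.

There are finitely many index sets and $\Omega$ is compact. Hence the set onto which we project is nonempty whenever $\Delta\le\Delta_\Omega$, for some $\Delta_\Omega>0$. The distance to a nonempty polyhedron is at most a constant times the violation of its constraints [15], so $\|\hat x-x\|\le C\Delta$. Since $T(\hat x)\subseteq T(x,\Delta)$, the value $\pi(\hat x)$ is at most the right side of (4.5) plus $MC\Delta$. For $\Delta>\Delta_\Omega$, use $\pi\le\|f\|_2\Delta/\Delta_\Omega$. ∎

The second base method attains the exponent of [1] with function values. Put $\Delta=\varepsilon^{1/(r-1)}$. At $x$, let $y$ minimize $q=q_{x,\Delta}$ on $S=\Omega\cap B(x,\Delta)$. If $f(y)<f(x)-\Delta^r$, move to $y$ and repeat. Otherwise return a minimizer $\hat x$ of the lower semicontinuous function $\operatorname{dist}(-\nabla q(z),N(z))$ over $z\in S$.

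**Proposition 4.6.** *For $f\in C^r$ this is a base method of order $r/(r-1)$, with a constant that depends on $f$ only through a bound on $\|f\|_r$.*

*Proof.* There are at most $2\|f\|_r\Delta^{-r}$ moves, each using a bounded number of evaluations. At the last point $x$, Lemma 4.1 gives $f\ge f(x)-\beta\Delta^r$ on $S$, where $\beta=1+2\omega_r(1)$.

Let $z$ minimize $f(z)+2\beta\Delta^{r-2}\|z-x\|^2$ on $S$. Comparison with $x$ gives $\|z-x\|^2\le\Delta^2/2$, so the ball constraint is inactive at $z$. The optimality condition at $z$ gives $\pi(z)\le4\beta\Delta^{r-1}$. Applying Lemma 4.1 at $z$ and at $\hat x$ yields $\pi(\hat x)\le(4\beta+2\omega_r(1))\varepsilon$. ∎

A base method of order $r/(r-1)$ also has every larger order. Theorem 4.4 and Proposition 4.6 therefore prove Part 1 of Theorem 3.1. For $p\ge2$, GSS can serve as the base method instead.

## 5. Zigzagging above the threshold.

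Throughout this section $r\ge2$ and $2\le c\le n-1$ are integers, and $\{\tau_k\}$ is a positive sequence with

$$\liminf_{k\to\infty}k^{(r-1)/c}\,\tau_k=0.\tag{5.1}$$

We construct a random objective whose distribution does not depend on the method. It is a trough with an almost level floor, running close to a facet. In a sequence of nested regions the floor lies alternately just inside and just outside $\Omega$. In each region, a method that has the wrong active set and refuses to change it can make progress only by finding the next region, which is hidden.

Fix a $C^\infty$ nonincreasing function $\varphi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

### 5.1. Hiding a ball of minimizers.

**Lemma 5.1.** *Let $N\ge1$ and $0<\rho\le1/36$. There is a function $G(u)$ on $\mathbb R^c$, depending on parameters $w_1,\dots,w_N\in B(0,\frac14)$ and jointly $C^\infty$ in $u$ and the parameters, with the following properties. Write $z=w_N$.*

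1. *$G(u)=0$ for $\|u\|\ge1$. For $\|u\|<1$, we have $\nabla G(u)=0$ if and only if $\|u-z\|\le\rho/2$.*
2. *$\nabla G(u)$ is a positive multiple of $u$ for $\frac12\le\|u\|<1$, and a positive multiple of $u-z$ for $\rho/2<\|u-z\|\le2\rho$.*
3. *Suppose the $w_i$ are independent and uniformly distributed. For any method, the probability that one of its first $N$ queries to $G$ lies in $B(z,3\rho)$ is at most $2N(12\rho)^c$.*

*Proof.* Let $0<t<\rho$, to be fixed below. Let $\Gamma(u)=\gamma(\|u\|)$, where $\gamma$ is $C^\infty$, is constant on $[0,t/4]$, has positive derivative on $(t/4,1)$, and vanishes on $[1,\infty)$.

We drag the ball $B(0,t)$ along the polygon with vertices $w_0=0,w_1,\dots,w_N$. Let $P_i$ be the flow from $s=0$ to $s=1$ of

$$\frac{du}{ds}=\varphi\big(\|u-(1-s)w_{i-1}-sw_i\|/t\big)\,(w_i-w_{i-1}).$$

This diffeomorphism translates $B(w_{i-1},t)$ onto $B(w_i,t)$. It is the identity outside the closed tube $S_i$ of radius $2t$ around the segment $[w_{i-1},w_i]$.

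Next we inflate the ball. Fix a smooth radial diffeomorphism $\Lambda$ with $\Lambda(u)=2\rho u/t$ for $\|u\|\le t$ and $\Lambda(u)=u$ for $\|u\|\ge3\rho$. Put $\Lambda_z(u)=z+\Lambda(u-z)$, and define

$$\Theta=\Lambda_z\circ P_N\circ\cdots\circ P_1,\qquad G=\Gamma\circ\Theta^{-1}.$$

These maps depend smoothly on the parameters. The map $\Theta$ is the identity outside $B(0,\frac13)$, and $\Theta(u)=z+2\rho u/t$ on $B(0,t)$. Parts 1 and 2 follow, because $\Theta$ carries the critical points of $\Gamma$ onto those of $G$.

For Part 3, let $\beta(t)$ be the supremum over $u$ of the probability that $u$ lies within $2t$ of $[w,w']$, where $w,w'$ are independent and uniform in $B(0,\frac14)$. That event requires either that $\|w-u\|<\sqrt t$, or that $w'$ lie in the cone with apex $w$, axis $u-w$, and half-angle $\arcsin(2\sqrt t)$. Since $c\ge2$, it follows that $\beta(t)\to0$ as $t\to0$. Fix $t$ with $N\beta(t)\le(12\rho)^c$.

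The function $G^{(i)}=\Gamma\circ(P_i\circ\cdots\circ P_1)^{-1}$ depends only on $w_1,\dots,w_i$. It agrees with $G$ outside the closed set

$$X_i=B(z,3\rho)\cup S_{i+1}\cup\cdots\cup S_N,$$

which depends only on $w_i,\dots,w_N$.

Consider the fictitious run in which the $i$th query is answered using $G^{(i)}$. Its $i$th query point depends only on the seed and on $w_1,\dots,w_{i-1}$. That point is therefore independent of $X_i$, and lies in $X_i$ with probability at most $(12\rho)^c+N\beta(t)\le2(12\rho)^c$. If this happens for no $i\le N$, then by induction the fictitious run coincides with the true run for $N$ steps, and no query lies in $B(z,3\rho)$. ∎

The derivatives of $G$ may be very large. This does no harm, since we may multiply $G$ by an arbitrarily small positive number.

### 5.2. Constructing the objective.

Choose a facet $F_0$ and put the origin in its relative interior. Take orthonormal coordinates

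$$x=(u,v,y)\in\mathbb R^c\times\mathbb R^{n-1-c}\times\mathbb R$$

in which $\Omega\subset\{y\ge0\}$ and $F_0=\Omega\cap\{y=0\}$. Choose $R_0\in(0,1]$ so that $\Omega$ contains $B(0,3R_0)\cap\{y\ge0\}$.

Every objective $f$ below satisfies $\|x-\nabla f(x)\|\le2R_0$. The projection of $x-\nabla f(x)$ onto $\Omega$ is then its projection onto $\{y\ge0\}$. Hence, for all $x\in\Omega$,

$$\chi(x)^2=\|\nabla_uf\|^2+\|\nabla_vf\|^2+\min\{y,\partial_yf\}^2.\tag{5.2}$$

Boundary points of $\Omega$ outside $F_0$ have norm at least $3R_0$, while that projection has norm at most $2R_0$. So

$$\chi\ge R_0\quad\text{on }\partial\Omega\setminus F_0.\tag{5.3}$$

We will also use the fact that changing $\nabla f(x)$ by at most $\theta$ changes $\chi(x)$ by at most $\theta$. In this section the norm $\|\cdot\|_r$ of a difference of two objectives is taken over all of $\mathbb R^n$.

We construct random centers $z_j\in\mathbb R^c$, nonrandom radii $R_j$, and $C^\infty$ functions

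$$f_j(x)=g_j(u)+\tfrac12\|v\|^2+\tfrac12\big(y-H_j(u,y)\big)^2.$$

Each $f_j$ depends smoothly on finitely many random parameters, which range over a compact set. Write

$$\varphi_j=\varphi\big(\|(u-z_j,y)\|/R_j\big),\quad D_j=\{x\mid\|(u-z_j,y)\|<R_j\},\quad W_j=\{x\mid\|u-z_j\|\le3R_j\}.$$

We maintain three properties.

- **(P1)** $\nabla g_j(u)=0$ if and only if $\|u-z_j\|\le R_j/2$. For $R_j/2<\|u-z_j\|\le2R_j$, the gradient is a positive multiple of $u-z_j$.
- **(P2)** $H_j=0$ on $D_j$.
- **(P3)** There is a nonrandom $\mu_j>0$ such that $f_j$ has $\chi\ge2\mu_j$ on $\Omega\setminus D_j$.

Start with $z_0=0$, $H_0=0$, and $g_0(u)=\gamma_0(\|u\|)$. Here $\gamma_0$ is smooth, $\gamma_0'(s)=0$ for $s\le R_0/2$, $0<\gamma_0'(s)\le s$ for $s>R_0/2$, and $\gamma_0'(s)=s$ for $s\ge R_0$. Then $\|x-\nabla f_0(x)\|\le R_0$. Properties (P1) and (P2) are clear, and (P3) follows from (5.2) and compactness. Put $\theta_0=R_0$.

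At stage $j\ge1$ set $\theta_j=\frac12\min\{\theta_{j-1},\mu_{j-1}\}$. We will choose nonrandom numbers $\alpha_j\in(0,\frac12]$ and $\eta_j>0$, and an integer $k_j$ larger than those chosen before. Put

$$\varepsilon_j=\tau_{k_j},\qquad h_j=(-1)^{j+1}\varepsilon_j,\qquad R_j=(\varepsilon_j/\alpha_j)^{1/(r-1)},\qquad\rho_j=R_j/R_{j-1}.$$

Take $G_j$ and its center $z$ from Lemma 5.1, with $N=2k_j$, $\rho=\rho_j$, and fresh independent parameters. Define

$$z_j=z_{j-1}+R_{j-1}z,\qquad g_j(u)=g_{j-1}(u)+\eta_jG_j\Big(\frac{u-z_{j-1}}{R_{j-1}}\Big),\qquad H_j=H_{j-1}+h_j(\varphi_{j-1}-\varphi_j).$$

We also need the intermediate function

$$f_j^\flat=g_j(u)+\tfrac12\|v\|^2+\tfrac12\big(y-H_{j-1}-h_j\varphi_{j-1}\big)^2.$$

**Lemma 5.2.** *The numbers $\alpha_j$, $k_j$, and $\eta_j$ can be chosen so that (P1)–(P3) hold at stage $j$ and*

$$\varepsilon_j\le\theta_j,\qquad\rho_j\le\tfrac1{36},\qquad4k_j(12\rho_j)^c\le2^{-j},\tag{5.4}$$

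$$\|f_j^\flat-f_{j-1}\|_r\le\theta_j/2,\qquad\|f_j-f_j^\flat\|_r\le\theta_j/2.\tag{5.5}$$

*Proof.* Whenever $\rho_j\le1/36$ we have $\|z_j-z_{j-1}\|+3R_j\le R_{j-1}/3$. The support of $\varphi_j$ then lies in $D_{j-1}$, and $\varepsilon_j\le\alpha_jR_j$. By (P2) at stage $j-1$,

$$H_j=h_j(1-\varphi_j)\quad\text{on }D_{j-1},\tag{5.6}$$

and

$$f_j-f_j^\flat=h_j\varphi_j\big(y-h_j+\tfrac12h_j\varphi_j\big).$$

The last expression is $h_jR_j$ times a function of $(u-z_j,y)/R_j$ whose derivatives up to order $r$ are bounded by a constant $C$, independent of all our choices. So its norm is at most $C\varepsilon_jR_j^{1-r}=C\alpha_j$. Choose $\alpha_j$ so that $C\alpha_j\le\theta_j/2$ and $\alpha_j\max|\varphi'|\le\frac12$. The second condition gives $|\partial_yH_j|\le\frac12$ on $D_{j-1}$.

Next,

$$f_j^\flat-f_{j-1}=(g_j-g_{j-1})-h_j\varphi_{j-1}\big(y-H_{j-1}-\tfrac12h_j\varphi_{j-1}\big).$$

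For $\varepsilon_j\le1$ the second term has norm at most $C_j\varepsilon_j$, where $C_j$ is nonrandom and depends only on the earlier stages. By (5.1), $k\tau_k^{c/(r-1)}$ tends to zero along a subsequence. We can therefore choose $k_j$ so that (5.4) holds and $C_j\varepsilon_j\le\theta_j/4$. The derivatives of $G_j$ are bounded uniformly in its parameters, so we can then choose $\eta_j$ with $\|g_j-g_{j-1}\|_r\le\theta_j/4$. This proves (5.5). Since $\sum_{i=1}^j\theta_i\le R_0$, formula (5.2) applies to $f_j$.

For (P1) there are three regions. If $\|u-z_{j-1}\|\ge R_{j-1}$, then $\nabla g_j=\nabla g_{j-1}\ne0$. If $R_{j-1}/2<\|u-z_{j-1}\|<R_{j-1}$, both terms of $\nabla g_j$ are positive multiples of $u-z_{j-1}$. In the remaining ball $\nabla g_{j-1}=0$, and Lemma 5.1 gives what is needed. Property (P2) follows from (5.6).

For (P3), we show that every KKT point of $f_j$ lies in $D_j$. Outside $D_{j-1}$ we have $\chi\ge2\mu_{j-1}-\theta_j>0$. Inside $D_{j-1}$,

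$$\partial_yf_j=(y-H_j)(1-\partial_yH_j),$$

and the second factor is positive. By (5.2), a KKT point there has $\nabla_uf_j=0$ and falls under one of two cases.

In the first case $y=H_j$. Then $\nabla g_j(u)=\nabla_uf_j=0$, so $\|u-z_j\|\le R_j/2$. Also $|y|\le\varepsilon_j\le R_j/2$. Hence the point lies in $D_j$.

In the second case $y=0$ and $H_j<0$. Then $\|u-z_j\|>R_j$ by (5.6), and

$$\nabla_uf_j=\nabla g_j(u)-h_j^2(1-\varphi_j)\nabla_u\varphi_j.$$

If $\|u-z_j\|\le2R_j$, this is a positive multiple of $u-z_j$ plus a nonnegative one. Otherwise it equals $\nabla g_j(u)\ne0$. So the second case cannot occur.

Finally, $\chi$ is continuous in $x$ and the random parameters together. It is positive on the compact set of pairs for which $x\in\Omega\setminus D_j$. This gives (P3). ∎

Since $\sum_{i>j}\theta_i\le\min\{\theta_j,\mu_j\}$, the $f_j$ converge to a function $f\in C^r(\mathbb R^n)$ with

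$$\|f-f_j\|_r\le\min\{\theta_j,\mu_j\}.\tag{5.7}$$

In particular $\|f\|_r\le M_0$, where $M_0=\|f_0\|_r+R_0$ depends only on $\Omega$, $r$, and $c$.

**Lemma 5.3.** *The random function $f$ has the following properties.*

1. *It has exactly one KKT point $x_\star$. This point lies in $\operatorname{ri}F_0$ and in every $W_j$, and $\nu(x_\star)\le c$.*
2. *$f=f_j^\flat$ outside $W_j$.*
3. *Let $x\in\Omega\setminus W_j$. If $j$ is odd and $x\in F_0$, then $\chi(x)\ge\varepsilon_j$. If $j$ is even and $x\notin F_0$, then $\pi(x)\ge\varepsilon_j$.*
4. *For any method, with probability at least $1-2^{-j}$, the first $k_j$ queries and iterates of its run on $f_j^\flat$ avoid $W_j$. On this event its first $k_j$ steps are the same for every objective that equals $f_j^\flat$ outside $W_j$.*

*Proof.* By (P3) and (5.7), $f$ has

$$\chi\ge\mu_j\quad\text{on }\Omega\setminus D_j.\tag{5.8}$$

A KKT point therefore lies in every $D_j$, and it has $v=0$ by (5.2). It can only be $(\lim z_j,0,0)$, and one exists because $\Omega$ is compact. The reduced Hessian there has an identity block in the $n-1-c$ variables $v$. This proves Part 1.

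The differences $f_j-f_j^\flat$ and $f_i-f_{i-1}$, $i>j$, vanish outside $W_j$, which gives Part 2.

In Part 3, if $x\notin D_{j-1}$ then $\pi(x)\ge\chi(x)\ge\mu_{j-1}\ge\varepsilon_j$ by (5.8). If $x\in D_{j-1}$, then $\partial_yf(x)=y-h_j$ by Part 2. For odd $j$ and $y=0$ this equals $-\varepsilon_j$, and (5.2) applies. For even $j$ and $y>0$ it exceeds $\varepsilon_j$. This bounds $\pi(x)=\|\nabla f(x)\|$ from below if $x$ is interior to $\Omega$, and otherwise (5.3) applies.

For Part 4, condition on the stages before $j$. The only random part of $f_j^\flat$ is then $G_j$, so one query to $G_j$ answers one query to $f_j^\flat$. Count the iterates as further queries whose answers are ignored. Lemma 5.1 and (5.4) give the probability bound. The last assertion holds because $W_j$ is closed and the answer to a query depends only on the objective near the query point. ∎

### 5.3. The lower bound for iterates.

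**Theorem 5.4.** *Let $r\ge2$ and $2\le c\le n-1$, and let $f$ be the random objective constructed from a sequence satisfying (5.1). For every method, the following hold almost surely.*

1. *If the run does not zigzag, then $\min_{i\le k}\pi(x_i)\ge\tau_k$ for infinitely many $k$.*
2. *If $\mathcal A(x_k)=\mathcal A(x_\star)$ for all large $k$, then $\min_{i\le k}\chi(x_i)\ge\tau_k$ for infinitely many $k$.*

*Proof.* By Lemma 5.3 and the Borel–Cantelli lemma, almost surely $x_1,\dots,x_{k_j}$ avoid $W_j$ for all large $j$. In particular no iterate equals $x_\star$, so $\chi(x_i)>0$ for all $i$.

Suppose $\mathcal A(x_k)$ is constant for $k\ge k_0$. Since $\varepsilon_j\to0$, the iterates before $k_0$ have $\chi\ge\varepsilon_j$ for all large $j$. The remaining iterates lie either all in $F_0$ or all outside $F_0$.

In the first case, which covers Part 2, Lemma 5.3 gives $\min_{i\le k_j}\chi(x_i)\ge\varepsilon_j=\tau_{k_j}$ for all large odd $j$. In the second case it gives the same bound for $\pi$ for all large even $j$. Since $\chi\le\pi$, Part 1 holds in both cases. ∎

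To prove Part 2 of Theorem 3.1, note that $c>p(r-1)\ge2$ and that $\tau_k=k^{-1/p}\log(k+1)$ satisfies (5.1). By Theorem 5.4, almost surely a run that does not zigzag does not have order $p$. By Fubini's theorem, there is a realization of $f$ for which this holds for almost every seed. This completes the proof of Theorem 3.1.

Part 2 of Theorem 5.4 shows that identification remains impossible above the threshold if complexity is measured with the weaker quantity $\chi$.

### 5.4. The lower bound for estimates of the active set.

The first goal in [18] asks only for an estimate $\widehat{\mathcal A}_k$ of the active set, which need not be the active set of an iterate. We now let a method report such an estimate after each evaluation.

For a problem with a single KKT point, define its *margin* by

$$\delta(f)=\inf\{\pi(x)\mid x\in\Omega,\ \mathcal A(x)\ne\mathcal A(x_\star)\}.$$

If $\pi(x_k)\le Kk^{-1/p}$ and $\delta(f)\ge\delta>0$, the estimate $\mathcal A(x_k)$ is right for all $k>(K/\delta)^p$. By Theorem 3.1, $O(\delta^{-r/(r-1)})$ evaluations therefore suffice on problems with margin $\delta$ and $\|f\|_r\le M_0$. For $c>r$ this speed is lost once the estimate is also required to be eventually right on degenerate problems, however slowly.

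**Theorem 5.5.** *Let $r\ge2$, $2\le c\le n-1$, and $0<\beta<1$. Suppose a method satisfies $\Pr(\widehat{\mathcal A}_k=\mathcal A(x_\star))\to1$ for every $f\in C^r$ with $\|f\|_r\le M_0$ that has a single KKT point, of nullity at most $c$.*

*Then there is $\gamma>0$ such that for every sufficiently large $k$ there is $\tilde f\in C^\infty$, with $\|\tilde f\|_r\le M_0$, for which*

1. *the KKT point is unique, is interior to $\Omega$, and has a positive definite Hessian;*
2. *$\delta(\tilde f)\ge\gamma k^{-(r-1)/c}$;*
3. *$\widehat{\mathcal A}_k$ is wrong with probability at least $1-\beta$.*

*Proof.* Suppose not. Then there are integers $m_1<m_2<\cdots$ such that no such $\tilde f$ exists for $k=m_i$ and $\gamma=1/i$. Put $\tau_{m_i}=m_i^{-(r-1)/c}/i$, and put $\tau_k=1$ for all other $k$. This sequence satisfies (5.1), so we can carry out the construction of Section 5.2. Every $k_j$ is one of the $m_i$, since $\varepsilon_j<1$.

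For odd $j$ let $\tilde f_j=f_j^\flat+\psi_j(u-z_j)$. Here $\psi_j(u)$ vanishes for $\|u\|\ge R_j$, and for $\|u\|<R_j$ it is a positive multiple of $-\exp(-1/(R_j^2-\|u\|^2))$, scaled so that its derivatives up to order $r$ have norm at most $\theta_j/2$.

Then $\|\tilde f_j-f_{j-1}\|_r\le\theta_j$. Hence $\|\tilde f_j\|_r\le M_0$, and $\tilde f_j$ has $\chi\ge\mu_{j-1}\ge\varepsilon_j$ on $\Omega\setminus D_{j-1}$. On $D_{j-1}$,

$$\tilde f_j=g_j(u)+\psi_j(u-z_j)+\tfrac12\|v\|^2+\tfrac12(y-\varepsilon_j)^2.$$

By (P1) and (5.2), the only KKT point is the interior point $(z_j,0,\varepsilon_j)$, where the Hessian is positive definite. The same formula and (5.3) give $\chi\ge\varepsilon_j$ on all of $\partial\Omega$. So $\delta(\tilde f_j)\ge\varepsilon_j=\tau_{k_j}$.

The random objective $f$ has a nonempty active set at its KKT point. By hypothesis and dominated convergence, the probability that $\widehat{\mathcal A}_{k_j}\ne\emptyset$ in the run on $f$ tends to 1. Both $f$ and $\tilde f_j$ equal $f_j^\flat$ outside $W_j$. By Lemma 5.3, the same probability for the run on $\tilde f_j$ also tends to 1.

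The correct answer for $\tilde f_j$ is $\emptyset$. For large odd $j$, some realization of $\tilde f_j$ therefore has all three properties at $k=k_j$, which contradicts the choice of the $m_i$. ∎

For $r\le c\le n-1$, an estimate that is eventually right on the whole class thus needs at least a constant times $\delta^{-c/(r-1)}$ evaluations on some problems with margin at least $\delta$, for all small $\delta$. Algorithm 4.1 with $p=c/(r-1)$ attains this bound up to a constant factor.

## 6. Conclusions.

On any polytope with interior, and for $p\ge r/(r-1)$, the inequality $c\le p(r-1)$ decides whether an $O(\varepsilon^{-p})$ evaluation bound can coexist with finite identification on the $C^r$ problems of nullity at most $c$. Derivatives and randomization do not move this threshold. Above it, no rule for managing the active set can prevent zigzagging on every such problem and keep the bound.

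The results concern evaluation counts and asymptotic behavior. Algorithm 4.1 examines every face and solves polynomial subproblems globally, so it is not proposed as a practical solver. We give no bound on the step at which it identifies the active set of a degenerate problem. The lower bounds use nonconvex objectives of finite smoothness, and we make no claim that they hold for convex or analytic problems.

Two questions remain. One is whether the threshold can be attained with work per evaluation that is polynomial in $n$ when $c$ and $r$ are fixed. The other is whether the same threshold governs nonlinear constraints, with the Hessian of the Lagrangian in place of $\nabla^2f$.
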